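\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\title{A Short Proof that Graph Diffusion Distances Are Near-metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Saniee, Kennedy and White that the normalized graph diffusion distance of every order is a metametric. The diffusion matrix is stochastic and positive semidefinite, so its off-diagonal entries are at most $1/2$. All distances between distinct objects therefore lie in $[1/2,1]$, which gives separation and the triangle inequality at once. The same idea proves their companion theorem, that the forward and reversed distances of order $1$ are quasi-metametrics when the ratio of the smallest to the largest row sum exceeds $2/3$. It also extends that theorem to every order and lowers $2/3$ to the best possible constant, $1/4$.
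\end{abstract}

\section{Introduction}

A natural way to compare two objects described by features is to run a random walk that alternates between objects and features, and to ask how likely it is to lead from one object to the other. Zhou, Ren, Medo and Zhang~\cite{zhou} used one round of this walk for recommendation. Wang, Saniee, Kennedy and White~\cite{wang} took one minus the $k$-round transition probability as a distance. Their main theorem says that, once the feature vectors are normalized, this distance satisfies all the metric axioms except that an object may have positive distance from itself. A second theorem treats unnormalized data at order $1$.

The proof in~\cite{wang}, which is the only earlier proof we know, expands the order $1$ triangle inequality as a sum over features and estimates each term using $xy/(x+y)\le x/9+4y/9$. Higher orders are reduced to order $1$ by constructing new feature matrices, one for even and one for odd orders, and checking their row and column sums. A further argument shows that distinct objects have positive distance.

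The ingredients of our proof are standard. Positive semidefiniteness of a walk that steps to an auxiliary variable and back is well known in the study of data augmentation~\cite{liu}; see also~\cite[Lemma 3.1]{dyer}. It is implicit in the factorizations of~\cite{wang}. It is folklore that distances within a factor of two of each other obey the triangle inequality; see, for example,~\cite{kozma}. For metrics obtained from graph similarities by other transformations, we refer to~\cite{chebotarev,avrachenkov}.

In this paper we observe that the first of these facts places the diffusion distance in the range covered by the second. The main theorem then follows from a bound on a single matrix entry.

\subsection{Key Contributions}

\begin{itemize}[leftmargin=*]
\item
We prove the main theorem of~\cite{wang} in full. The only estimate needed is that the normalized $k$-round transition matrix $G$ satisfies
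\[
2G_{ij}\le G_{ii}+G_{jj}\le 2-2G_{ij}\qquad(i\ne j).
\]
This replaces the estimate over features, both reductions to order $1$, and the argument for separation.

\item
We prove the second theorem of~\cite{wang}, for every order, by evaluating one quadratic inequality at two vectors.

\item
By changing one of these vectors we improve the constant in the second theorem from $2/3$ to $1/4$. An example with three objects shows that no smaller constant works.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:def} fixes the notation, Section~\ref{sec:thm} states the theorems, and Section~\ref{sec:disc} comments on them. The Appendix contains the complete proofs, which rely on no cited result.

\section{Graph Diffusion Similarity}\label{sec:def}

The definitions are those of~\cite{wang}. Let $W=(w_{is})$ be a non-negative $n\times m$ matrix with no zero row or column, where $w_{is}$ is the weight of feature $s$ in object $i$. Write $p_i=\sum_s w_{is}$ and $q_s=\sum_i w_{is}$, and put $P=\operatorname{diag}(p_i)$ and $Q=\operatorname{diag}(q_s)$. In one round the walk moves from object $i$ to feature $s$ with probability $w_{is}/p_i$, and then to object $j$ with probability $w_{js}/q_s$. Its transition matrix
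\[
S=P^{-1}WQ^{-1}W^T
\]
is row-stochastic, as the product of the row-stochastic matrices $P^{-1}W$ and $Q^{-1}W^T$.

Fix an order $k\ge1$ and write $G=S^k$. The \emph{forward} and \emph{reversed} graph diffusion distances are
\[
g_d^{(k)}(i,j)=1-G_{ij},\qquad r_d^{(k)}(i,j)=1-G_{ji}.
\]
The \emph{normalized} distance $n_d^{(k)}$ is the forward distance of the feature matrix $P^{-1}W$, whose rows sum to $1$.

Two kinds of data have equal row sums from the outset. If the rows of $W$ are probability distributions, every $p_i$ is $1$. For categorical data, encoded by one indicator column for each value of each attribute, every $p_i$ is the number of attributes.

\section{Metametrics and Quasi-Metametrics}\label{sec:thm}

A non-negative function $d$ on pairs of objects is a \emph{quasi-metametric} if $d(i,j)=0$ implies $i=j$ (separation), and
\begin{equation}\label{eq:tri}
d(i,j)+d(j,l)\ge d(i,l)\qquad\text{for all }i,j,l.
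\end{equation}
It is a \emph{metametric} if it is also symmetric. Since $d(i,i)$ may be positive, the case $i=l$ of~\eqref{eq:tri} is not automatic, and our proofs include it. None of the theorems requires the object-feature graph to be connected.

The main theorem is the following.

\begin{theorem}[{\cite[Theorem 3.1]{wang}}]\label{th:main}
For every $k\ge1$, the distance $n_d^{(k)}$ is a metametric. If all row sums of $W$ are equal, as they are for distributions and categorical data, then $g_d^{(k)}=r_d^{(k)}=n_d^{(k)}$, so all three are metametrics.
\end{theorem}

Unequal row sums can destroy symmetry, but the other axioms survive if the row sums are comparable. The next statement, for $k=1$ and with a strict inequality in the hypothesis, is~\cite[Theorem 3.2]{wang}.

\begin{theorem}\label{th:quasi}
If $\min_i p_i/\max_i p_i\ge 2/3$, then $g_d^{(k)}$ and $r_d^{(k)}$ are quasi-metametrics for every $k\ge1$.
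\end{theorem}

A few more lines give the optimal constant.

\begin{theorem}\label{th:sharp}
Theorem~\ref{th:quasi} holds with $1/4$ in place of $2/3$. For each $0<\rho<1/4$ there is a matrix $W$ with $\min_i p_i/\max_i p_i=\rho$ for which both $g_d^{(1)}$ and $r_d^{(1)}$ violate the triangle inequality.
\end{theorem}

\section{Discussion and Future Work}\label{sec:disc}

The proof of Theorem~\ref{th:main} shows that the triangle inequality for $n_d^{(k)}$ is a consequence of its range. Any symmetric dissimilarity on a finite set can be moved into $[1/2,1]$ by an increasing affine map without changing any nearest-neighbor ranking. The good rankings reported in~\cite{wang} therefore call for an explanation beyond the metametric axioms.

For unnormalized data, the triangle inequality can fail only at finitely many orders. Indeed, suppose that $n\ge2$ and the object-feature graph is connected. Then $S$ is irreducible with positive diagonal, so the convergence theorem for Markov chains~\cite{norris} gives $(S^k)_{ij}\to\pi_j=p_j/\sum_a p_a$. For $g_d^{(k)}$, the left side of~\eqref{eq:tri} minus the right side thus tends to $1-\pi_j>0$. The constant $1/4$ is optimal at order $1$, and hence for a statement covering all orders. We have not determined the best constant for a fixed order $k\ge2$.

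\section*{Appendix: proofs of Theorems \ref{th:main}, \ref{th:quasi} and \ref{th:sharp}}

\subsection*{Basic Properties}

Since $G=S^k$ is row-stochastic, all three distances take values in $[0,1]$. We need one other fact.

\begin{proposition}\label{prop:psd}
For every $k\ge0$, the matrix $PS^k$ is symmetric and positive semidefinite.
\end{proposition}

\begin{proof}
This is clear for $P$ and for $PS=WQ^{-1}W^T$. In particular $PS=S^TP$, so $PS^{k+2}=S^T(PS^k)S$, and the claim follows by induction.
\end{proof}

\subsection*{The Triangle Inequality}

\begin{proof}[Proof of Theorem~\ref{th:main}]
After normalization $P=I$, so $G$ is symmetric and positive semidefinite. For $i\ne j$ we have
\[
2G_{ij}\le G_{ii}+G_{jj}\le 2-2G_{ij}.
\]
The first inequality is $(e_i-e_j)^TG(e_i-e_j)\ge0$, where $e_i,e_j$ are standard basis vectors. The second holds because rows $i$ and $j$ are probability vectors. Hence $G_{ij}\le1/2$, and the symmetric function $d=n_d^{(k)}$ satisfies
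\[
d(i,j)\ge 1/2\qquad\text{whenever } i\ne j.
\]
This gives separation. If $j\in\{i,l\}$, then~\eqref{eq:tri} follows from $d\ge0$. Otherwise $d(i,j)+d(j,l)\ge1\ge d(i,l)$. Thus $d$ is a metametric.

If the original row sums are equal, normalization multiplies $W$, $P$ and $Q$ by the same scalar and leaves $S$ unchanged. So $g_d^{(k)}=n_d^{(k)}$, and by symmetry this also equals $r_d^{(k)}$.
\end{proof}

\subsection*{Analysis of the Forward and Reversed Distances}

Now let the row sums be arbitrary. The matrix $PG$ is symmetric and positive semidefinite, with row sums $p_a$. Expanding the squares, as for any graph Laplacian~\cite{chung}, gives for every $v\in\mathbb{R}^n$
\begin{equation}\label{eq:form}
\sum_{\{a,b\}}p_aG_{ab}\,(v_a-v_b)^2=v^TPv-v^TPGv\le\sum_a p_av_a^2 .
\end{equation}
The sum on the left runs over unordered pairs of distinct objects. Its terms are non-negative, so we may discard any of them. Below, all unspecified coordinates of $v$ are zero.

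\begin{proof}[Proof of Theorem~\ref{th:quasi}]
Exchanging the arguments of a quasi-metametric gives a quasi-metametric, so it suffices to treat $d=g_d^{(k)}$.

For $i\ne j$, take $(v_i,v_j)=(1/p_i,-1/p_j)$ in~\eqref{eq:form}, keep the pair $\{i,j\}$, and divide by $1/p_i+1/p_j$. This yields
\begin{equation}\label{eq:pair}
G_{ij}+G_{ji}=(1+p_i/p_j)\,G_{ij}\le1 .
\end{equation}
In particular $G_{ij}<1$, which is separation.

As before, \eqref{eq:tri} is trivial if $j\in\{i,l\}$. Otherwise, since $d(i,l)\le1$, it is enough to show
\begin{equation}\label{eq:goal}
G_{ij}+G_{jl}\le1 .
\end{equation}
For $i=l$ this is~\eqref{eq:pair}. For distinct $i,j,l$, put $\mu=\min(p_i,p_j)$, take $(v_i,v_j,v_l)=(1,-1,1)$ in~\eqref{eq:form}, and keep the pairs $\{i,j\}$ and $\{j,l\}$. One of $p_i,p_j,p_l$ equals $\mu$ and, by hypothesis, the other two are at most $3\mu/2$. Therefore
\[
4\mu\,(G_{ij}+G_{jl})\le 4p_iG_{ij}+4p_jG_{jl}\le p_i+p_j+p_l\le4\mu . \qedhere
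\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The preceding proof used the hypothesis only to obtain~\eqref{eq:goal} for distinct $i,j,l$. We redo that step assuming $\max_a p_a\le4\min_a p_a$. Put $t=\sqrt{p_i/p_j}\in[1/2,2]$ and take $(v_i,v_j,v_l)=(3/t-2,\,-2,\,1)$ in~\eqref{eq:form}. Keeping the same two pairs and dividing by $p_j$ gives
\begin{equation}\label{eq:sharp}
9\,(G_{ij}+G_{jl})\le(3-2t)^2+4+p_l/p_j .
\end{equation}
If $1\le t\le2$, the right side is at most $1+4+4=9$. If $1/2\le t\le1$, then $p_l/p_j\le4p_i/p_j=4t^2$, so the right side is at most
\[
(3-2t)^2+4+4t^2=9-4(2t-1)(1-t)\le9 .
\]
This proves~\eqref{eq:goal}.

For the second assertion, let $0<\rho<1/4$. We reweight the three-object example in the appendix of~\cite{wang}:
\[
W=\begin{pmatrix}2\rho&0\\1&1\\0&2\end{pmatrix}.
\]
The row sums are $2\rho,2,2$, and $S_{12}=1/(1+2\rho)>2/3$, $S_{23}=1/3$, $S_{13}=0$. Hence
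\[
g_d^{(1)}(1,2)+g_d^{(1)}(2,3)<\tfrac13+\tfrac23=g_d^{(1)}(1,3).
\]
The reversed distance fails in the same way on the triple $(3,2,1)$.
\end{proof}

When the row sums are equal, \eqref{eq:sharp} becomes $G_{ij}+G_{jl}\le2/3$ for distinct $i,j,l$. This recovers the intermediate estimate of~\cite{wang}, with the vector $(1,-2,1)$ playing the role of their square $(x-2y)^2$.

\end{document}
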